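\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
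\newcommand{\sW}{\mathscr W}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fu}{\mathfrak u}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm i}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\vt}{\mathbin{\bar\otimes}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}

\title{\textbf{A Conditional Quantum Darmois--Skitovich Theorem\\ and Its Stability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finitely many independent, finite-mode bosonic inputs, each with its own memory, enter a Gaussian network that couples every input with full rank to each of two outputs. We determine exactly when the outputs are conditionally independent given the memories. The memories may be arbitrary von Neumann algebras, and no energy or entropy is assumed finite. Every input must be Gaussian up to a displacement recorded in its memory, and the Gaussian parameters must satisfy two linear equations. For Hilbert-space memories and bounded physical energy, we also prove stability. Small conditional mutual information places the inputs close in trace norm to an exact solution, after an isometric enlargement of the memories. The stability statement has no explicit rate, but it is uniform over all memory dimensions.
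\end{abstract}

\section{Introduction}
\label{sec:intro}

The Darmois--Skitovich theorem \cite{Darmois,Skitovich} detects Gaussian laws from the independence of two linear forms in independent variables. In the vector version of Ghurye and Olkin \cite{GO}, characteristic functions $\varphi_1,\dots,\varphi_N$ that satisfy
\begin{equation}\label{eq:classical}
\prod_i\varphi_i(X_is+Y_it)=\prod_i\varphi_i(X_is)\,\varphi_i(Y_it)
\end{equation}
with invertible matrices $X_i,Y_i$ are all Gaussian. The sum and difference of two variables give the Kac--Bernstein theorem. Bosonic counterparts are known for a beam splitter \cite{Springer,Cuesta} and for passive networks with single-mode inputs \cite{ZZ}. Cuesta \cite{Cuesta} also gave a Hilbert--Schmidt stability estimate for inputs with finite moments of all orders. None of these results involves side information, although proofs of Gaussian optimality in information theory typically need a conditional form \cite{GengNair,AJN}.

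Quantum side information was treated by Hosseini, Zhao, and Hayashi \cite{HZH}, whose theorem is the closest predecessor of this work. They send two independent inputs $\rho_1,\rho_2$, with memories $U_1,U_2$ on separable Hilbert spaces, through a balanced beam splitter. Assuming finite physical energies and finite memory entropies, they prove that $I(A_+:A_-\mid U_1U_2)=0$ precisely when
\begin{equation}\label{eq:HZH}
\rho_i\simeq\bigoplus_jp_j^{(i)}\,\gamma_{AQ}^{b_j^{(i)}}\otimes\nu_j^{(i)},\qquad i=1,2.
\end{equation}
Here $\gamma_{AQ}$ is one Gaussian state with a thermal marginal on $Q$, and the superscript is a displacement of $A$.

We extend this result in two steps. Theorem~\ref{thm:main} allows any finite number of inputs and any Gaussian network, passive or active, that couples each input with full rank to both outputs. It drops both finiteness assumptions, and it allows each memory to be an arbitrary von Neumann algebra. Continuous classical side information, which \cite{HZH} does not cover, is therefore included. Each input turns out to be described by a real matrix $G_i$, a matrix-valued measure $m_i$ on the positive frequencies, and an arbitrary law of displacements. Conditional independence holds exactly when
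\begin{equation}\label{eq:introbalance}
\sum_iX_i\T G_iY_i=0,\qquad\sum_iX_i\T m_iY_i=0,
\end{equation}
where $X_i,Y_i$ are the coefficients of the network. For Hilbert-space memories and a nontrivial beam splitter, this gives \eqref{eq:HZH} with no further hypothesis.

Theorem~\ref{thm:stability} then treats approximate conditional independence. If the physical energies are at most $E$ and the conditional mutual information is at most $\delta(E,\varepsilon)$, the inputs lie within $\varepsilon$ in trace norm of an exact solution, after isometries on the memories. The number $\delta$ does not depend on the memory spaces. This does not follow from recoverability \cite{FR} alone: general tripartite states can have arbitrarily small conditional mutual information while staying far from all Markov states \cite{CSW}. Our proof passes to an ultraproduct of the memories, so it needs the von Neumann algebraic form of Theorem~\ref{thm:main} even when all memories are finite-dimensional.

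From \cite{HZH} we take the normalized partial characteristic functions, the plan of reducing the problem to a product equation and a modular commutation relation, and the use of tensor proportionality. Their modular analysis starts from second moments and from an eigenbasis of the memory state, and neither is available here. Instead, we construct the two-point function of the memory fields as a logarithm in a Banach algebra of measures. We then divide by the resulting thermal functional, in the spirit of the description of bosonic KMS states by Rocca, Sirugue, and Testard \cite{RST}. The Markov reduction adapts the fixed-point argument of \cite{HJPW}. The finite-mode approximation uses the Weyl--von Neumann discretization, which Powers and St{\o}rmer \cite{PS} applied to quasi-free fermionic states.

\textbf{Organization of the paper.}
Section~\ref{sec:prelim} fixes the setting and defines the Gaussian cores. Section~\ref{sec:main} states the results. Section~\ref{sec:equation} solves the operator equation, Section~\ref{sec:modular} determines the state of the memory fields, and Section~\ref{sec:thermal} identifies the algebra they generate. Section~\ref{sec:reconstruction} completes the characterization, and Section~\ref{sec:stability} proves stability. The appendices treat the Markov criterion, a distance estimate for thermal states, and ultraproducts.

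\section{Preliminaries and Definitions}
\label{sec:prelim}

\subsection{Bosonic and modular conventions}
\label{subsec:conventions}

Inner products are linear in the second argument. For a matrix, $\Rea$, $\Ima$ and the bar act entrywise. A \emph{Weyl family with form} $\Theta=-\Theta\T$ is a strongly continuous family of unitaries satisfying
\[
V(s)V(t)=e^{-\ii s\T\Theta t/2}V(s+t),\qquad s,t\in\R^d.
\]
An $n$-mode system $A$, with $n\ge1$ and $d=2n$, carries the irreducible Weyl family $W_A$ with form $\Omega=\bigoplus_{k=1}^n\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. We write $\cB_A:=\cB(\cH_A)$, and $H_A$ is the number operator. The displacement by $b\in\R^d$ is the inner automorphism $W_A(s)\mapsto e^{\ii b\T s}W_A(s)$.

Let $\mu$ be a faithful normal state on a von Neumann algebra $\cM$. Its GNS space is $L^2(\cM)$, with cyclic vector $\xi$, modular operator $\Delta$, conjugation $J$, and modular group $\alpha_u(x)=\Delta^{\ii u}x\Delta^{-\ii u}$. Put
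\[
x^\circ:=Jx^*J\in\cM',\qquad
(x,y)_\mu:=\ip{\xi}{yx^\circ\xi}=\ip{y^*\xi}{\Delta^{1/2}x\xi}.
\]
This bilinear pairing is nondegenerate. For a density operator $\mu$, it equals $\Tr(\mu^{1/2}x\mu^{1/2}y)$.

We use Takesaki's theorem \cite{Takesaki} in the following form. A von Neumann subalgebra $\cN\subset\cM$ is $\alpha$-invariant if and only if there is a $\mu$-preserving normal conditional expectation $\cE:\cM\to\cN$. In that case $\cE$ is implemented by the projection onto $L^2(\cN)=\overline{\cN\xi}$. This projection commutes with $J$ and $\Delta$, whose restrictions are the modular objects of $\mu|_\cN$. In particular,
\begin{equation}\label{eq:symmetric}
(\cE x,y)_\mu=(x,\cE y)_\mu,
\end{equation}
and the pairing of two elements of $\cN$ can be computed in $\cN$.

If $\cB\subset\cN$ is a unital type I factor with relative commutants $\cP$ in $\cM$ and $\cP_0$ in $\cN$, bimodularity gives
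\begin{equation}\label{eq:split}
\cM=\cB\vt\cP,\qquad\cN=\cB\vt\cP_0,\qquad\cE=\id\otimes\cE_0.
\end{equation}

\subsection{The mixing experiment}

For $1\le i\le N$, an \emph{input} is a normal state $\rho_i$ on $\cB_{A_i}\vt\cM_i$. Here $A_i$ has phase space $\R^{d_i}$, and the von Neumann algebra $\cM_i$ describes the memory $U_i$. Unless stated otherwise, we cut $\cM_i$ down to the support of the marginal $\mu_i$, which is then faithful. A \emph{Hilbert-space memory} is one with $\cM_i=\cB(\cH_{U_i})$ and $\cH_{U_i}$ separable. In that case we identify states with density operators.

A Gaussian unitary acts on $A_1\cdots A_N$. Two disjoint groups $A_+,A_-$ of output modes are kept, and any others are discarded. In the Heisenberg picture,
\begin{equation}\label{eq:network}
W_{A_+}(s)\otimes W_{A_-}(t)\longmapsto\bigotimes_iW_{A_i}(X_is+Y_it)
\end{equation}
for real matrices $X_i,Y_i$. The network has \emph{full rank} if every $X_i$ and every $Y_i$ maps onto $\R^{d_i}$. This corresponds to the invertibility assumption in \eqref{eq:classical}. The network turns $\bigotimes_i\rho_i$ into a state $\omega$ on $\cB_{A_+}\vt\cB_{A_-}\vt\cM$, where $\cM=\cM_1\vt\cdots\vt\cM_N$ describes $U=U_1\cdots U_N$.

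The outputs are \emph{conditionally independent} if there is a normal unital completely positive (u.c.p.) map $\cR:\cB_{A_-}\vt\cM\to\cM$ such that
\begin{equation}\label{eq:recovery}
\omega(S\otimes z)=\omega(S\otimes I\otimes\cR(z)),\qquad S\in\cB_{A_+},\quad z\in\cB_{A_-}\vt\cM.
\end{equation}

For Hilbert-space memories, this is the usual entropic condition. Shirokov \cite[Theorem~2]{Shirokov} extends the conditional mutual information to all states as the supremum of $I(A_+:A_-U)-I(A_+:U)$ over finite-rank compressions of $A_+$. By data processing, \eqref{eq:recovery} makes it vanish. Conversely, the Fawzi--Renner bound holds for this extension \cite[Proposition~13]{Shirokov}. It provides a normal u.c.p.\ map $\cR$ with
\begin{equation}\label{eq:FR}
|\omega(S\otimes z)-\omega(S\otimes I\otimes\cR(z))|\le2\norm S\norm z\sqrt{I(A_+:A_-\mid U)_\omega}.
\end{equation}

\subsection{Normalized partial characteristic functions}

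We omit the index $i$ when only one input is involved.

\begin{lemma}[Normalization]\label{lem:normalization}
There is a unique map $K:\cB_A\to\cM$ with $\rho(T\otimes y)=(K(T),y)_\mu$. Moreover, $T\otimes y\mapsto K(T)^\circ y$ extends to a normal u.c.p.\ map $\Psi:\cB_A\vt\cM\to\cB(L^2(\cM))$. The contractions $K(s):=K(W_A(s))$ depend strongly continuously on $s$, with $K(0)=I$ and $K(-s)=K(s)^*$. Together with $\mu$, they determine $\rho$.
\end{lemma}

\begin{proof}
Let $(\pi,\psi)$ be the GNS representation of $\rho$. The isometry $v:y\xi\mapsto\pi(I\otimes y)\psi$ intertwines the two actions of $\cM$. Hence $\Psi:=v^*\pi(\cdot)v$ satisfies $\Psi(T\otimes I)\in\cM'$ and $\Psi(T\otimes y)=\Psi(T\otimes I)y$. Set $K(T):=J\Psi(T^*\otimes I)J$. Uniqueness follows from nondegeneracy of the pairing. The remaining claims hold because $W_A$ is strongly continuous and spans a $\sigma$-weakly dense subspace of $\cB_A$.
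\end{proof}

For a real antisymmetric $\Xi$, call $\varphi:\R^d\to\C$ \emph{$\Xi$-positive} if all matrices
\[
M_{kl}=\varphi(s_l-s_k)e^{\ii s_k\T\Xi s_l/2}
\]
are positive semidefinite. By Schur's theorem, the forms add when such functions are multiplied. For real symmetric $G$, the function $e^{-s\T Gs/4}$ is $\Xi$-positive if and only if $G+\ii\Xi\succeq0$, since $M$ is then congruent to $[e^{s_k\T(G+\ii\Xi)s_l/2}]$. The next lemma is a version of the criterion for quasi-free channels \cite{DVV}.

\begin{lemma}[Positivity]\label{lem:positivity}
Let $V$ be a Weyl family in $\cM$ with form $\Theta$, and let $\varphi$ be continuous with $\varphi(0)=1$. An input with marginal $\mu$ and $K=\varphi V$ exists if and only if $\varphi$ is $(\Omega+\Theta)$-positive.
\end{lemma}

\begin{proof}
The family $V^\circ$ has form $-\Theta$. With $\Psi_0(W_A(s)):=\varphi(s)V(s)^\circ$ and $\Xi=\Omega+\Theta$, we obtain
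\[
\sum_{k,l}\ip{\eta_k}{\Psi_0(W_A(s_k)^*W_A(s_l))\eta_l}
=\sum_{k,l}M_{kl}\ip{V(s_k)^\circ\eta_k}{V(s_l)^\circ\eta_l}.
\]
If the input exists, the left side is nonnegative by Lemma~\ref{lem:normalization}. Taking $\eta_l=c_lV(-s_l)^\circ\xi$ gives $M\succeq0$.

Conversely, suppose that $M\succeq0$ always. Taking $\eta_l=y_l\xi$ shows that $W_A(s)\otimes y\mapsto\varphi(s)(V(s),y)_\mu$ is a positive functional on the algebraic tensor product. In its GNS representation, the Weyl operators are strongly continuous, and $\cM$ acts normally in their commutant. By the Stone--von Neumann theorem, the representation extends normally to $\cB_A\vt\cM$.
\end{proof}

\subsection{Gaussian cores}

Let $h\ge0$ be an injective self-adjoint operator on a complex Hilbert space $\fh$. Put $\mathsf n:=(e^h-1)^{-1}$ and $\mathsf V:=1+2\mathsf n=\coth(h/2)$. Let $\mathfrak d$ be the form domain of $\mathsf V$, with norm $\ip f{\mathsf Vf}^{1/2}$. The Weyl algebra over $\mathfrak d$ and its thermal state are defined by
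\[
W(f)W(g)=e^{-\ii\Ima\ip fg/2}W(f+g),\qquad\tau_h(W(f))=e^{-\ip f{\mathsf Vf}/4}.
\]
Consequently,
\begin{equation}\label{eq:twopoint}
\tau_h(W(f)W(g))=\tau_h(W(f))\,\tau_h(W(g))\,
e^{-\frac12\ip f{(1+\mathsf n)g}-\frac12\ip g{\mathsf nf}}.
\end{equation}

Let $\cQ_h$ be the von Neumann algebra of the GNS representation of $\tau_h$. We use the following standard properties of this Araki--Woods representation \cite{AW,BR,Derezinski}. The algebra $\cQ_h$ is a factor, and $\tau_h$ is faithful on it, with modular group $W(f)\mapsto W(e^{-\ii uh}f)$. The map $f\mapsto W(f)$ is strongly continuous on $\mathfrak d$. Direct sums of operators $h$ give tensor products of the pairs $(\cQ_h,\tau_h)$.

If $\Tr e^{-h}<\infty$, and $q_\ell$ are the eigenvalues of $e^{-h}$, then
\begin{equation}\label{eq:fock}
\cQ_h\simeq\cB(\cH_Q),\qquad\cH_Q:=\cF(\fh),\qquad\tau_h=\bigotimes_\ell\tau(q_\ell).
\end{equation}
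Here $\cF(\fh)$ is the symmetric Fock space and $\tau(q)=(1-q)\sum_{r\ge0}q^r|r\rangle\langle r|$.

Let $G$ be a real symmetric $d\times d$ matrix. Let $m$ be a Borel measure on $(0,\infty)$ with values in the positive semidefinite complex $d\times d$ matrices. The pair $(G,m)$ is \emph{admissible} if
\begin{equation}\label{eq:admissible}
\int\coth(\lambda/2)\Tr m(d\lambda)<\infty,\qquad
G+\ii\bigl(\Omega+\Ima m((0,\infty))\bigr)\succeq0.
\end{equation}
Let $\fh_m$ be the $L^2$ space of functions $(0,\infty)\to\C^d$ with $\ip fg=\int f^*\,dm\,g$, and let $h$ be multiplication by $\lambda$. We write $\cQ_m,\tau_m$ for the corresponding algebra and state.

Regard $s\in\R^d$ as a constant function in $\mathfrak d$. Then $W(s)$ is a Weyl family with form $\Ima m((0,\infty))$. By Lemma~\ref{lem:positivity}, there is a unique normal state $\gamma=\gamma_{G,m}$ on $\cB_A\vt\cQ_m$ with marginal $\tau_m$ and
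\[
K(s)=e^{-s\T Gs/4}W(s).
\]
We call it the \emph{Gaussian core} with parameters $(G,m)$. It is a centered Gaussian state: continuing \eqref{eq:twopoint} with $g=e^{-\ii uh}s$ to $u=-\ii/2$ gives
\[
\gamma(W_A(s)\otimes W(f))=\exp\Bigl[-\tfrac14s\T Gs-\tfrac14\ip s{\mathsf Vs}-\tfrac14\ip f{\mathsf Vf}
-\tfrac12\Rea\ip s{\sinh(h/2)^{-1}f}\Bigr].
\]

Let $\gamma^b$ be $\gamma$ with $A$ displaced by $b$. For a Borel probability measure $p$ on $\R^d$, define a normal state on $\cB_A\vt\cQ_m\vt L^\infty(p)$ by
\[
\gamma^p(z\otimes\phi):=\int\gamma^b(z)\phi(b)\,p(db).
\]
Its memory marginal is $\tau_m\otimes p$, and its normalized function is
\begin{equation}\label{eq:modelK}
K(s)=e^{-s\T Gs/4}\,W(s)\otimes e^{\ii b\T s},
\end{equation}
where $b$ now denotes the coordinate function on $\R^d$.

\begin{definition}\label{def:CG}
An input is \emph{conditionally Gaussian} with core $\gamma=\gamma_{G,m}$ and displacement law $p$ if there are a unital von Neumann subalgebra $\cN\simeq\cQ_m\vt L^\infty(p)$ of $\cM$ and a normal conditional expectation $\cE:\cM\to\cN$ such that
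\begin{equation}\label{eq:CG}
\rho=\gamma^p\circ(\id\otimes\cE).
\end{equation}
\end{definition}

Thus the memory holds the bosonic part of the core and a classical record of $b$. The rest of the memory can be regenerated from these two.

\section{Main theorems}
\label{sec:main}

The operator form of \eqref{eq:classical} and the accompanying modular relation are
\begin{gather}
\bigotimes_iK_i(X_is+Y_it)=\bigotimes_iK_i(X_is)K_i(Y_it),\tag{D}\label{eq:D}\\
\Bigl[\,\bigotimes_iK_i(X_is),\ \bigotimes_i\alpha^{(i)}_u(K_i(Y_it))\Bigr]=0,\tag{M}\label{eq:M}
\end{gather}
for all $s,t$ and all $u\in\R$.

\begin{theorem}[Conditional quantum Darmois--Skitovich theorem]\label{thm:main}
Let $\rho_1,\dots,\rho_N$ be independent inputs to a full-rank network, with arbitrary von Neumann algebras as memories. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item The outputs $A_+$ and $A_-$ are conditionally independent.
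\item The functions $K_i$ satisfy \eqref{eq:D} and \eqref{eq:M}.
\item Every $\rho_i$ is conditionally Gaussian, with cores $\gamma_{G_i,m_i}$ that satisfy the \emph{balance equations}
\begin{equation}\label{eq:balance}
\sum_iX_i\T G_iY_i=0,\qquad\sum_iX_i\T m_iY_i=0.
\end{equation}
\end{enumerate}
The second equation is an identity of measures. The displacement laws are unrestricted.
\end{theorem}

\begin{corollary}[Hilbert-space memories]\label{cor:hilbert}
For a full-rank network and Hilbert-space memories, $I(A_+:A_-\mid U)_\omega=0$ if and only if, up to unitaries on the memories,
\begin{equation}\label{eq:normalform}
\cH_{U_i}\simeq\cF(\fh_{m_i})\otimes\bigoplus_{j\in\mathcal J_i}\cH_{K_j^{(i)}},\qquad
\rho_i\simeq\bigoplus_{j\in\mathcal J_i}p_j^{(i)}\,\gamma_{G_i,m_i}^{b_j^{(i)}}\otimes\nu_j^{(i)}.
\end{equation}
Here the pairs $(G_i,m_i)$ are admissible, satisfy \eqref{eq:balance}, and have $\Tr e^{-h_i}<\infty$. Each $p^{(i)}$ is a probability distribution on a finite or countable set $\mathcal J_i$, and the $\nu_j^{(i)}$ are density operators.
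\end{corollary}

\begin{theorem}[Stability, uniformly in the memories]\label{thm:stability}
Fix a full-rank network and numbers $E,\varepsilon>0$. There are $\delta>0$ and $R\in\N$, depending only on these data, with the following property. Suppose that independent inputs with Hilbert-space memories of any dimensions satisfy
\[
\Tr(\rho_iH_{A_i})\le E\quad(1\le i\le N),\qquad I(A_+:A_-\mid U)_\omega\le\delta.
\]
Then there are isometries $S_i:\cH_{U_i}\to\cH_{\widetilde U_i}$ and states $\widetilde\rho_i$ on $A_i\widetilde U_i$ of the form \eqref{eq:normalform} such that
\[
\norm{S_i\rho_iS_i^*-\widetilde\rho_i}_1\le\varepsilon,\qquad\dim\fh_{m_i}\le R,\qquad|\mathcal J_i|\le R.
\]
Their parameters satisfy \eqref{eq:balance}, so the $\widetilde\rho_i$ produce exactly conditionally independent outputs. The residual states $\nu_j^{(i)}$ need not be faithful.
\end{theorem}

\begin{proof}[Proof roadmap]
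Proposition~\ref{prop:markov} gives (i)$\Leftrightarrow$(ii) in Theorem~\ref{thm:main}. Section~\ref{sec:reconstruction} combines Propositions~\ref{prop:classification}, \ref{prop:state} and~\ref{prop:algebra} to prove (ii)$\Leftrightarrow$(iii), and then deduces Corollary~\ref{cor:hilbert}. Theorem~\ref{thm:stability} is proved in Section~\ref{sec:stability}.
\end{proof}

\begin{corollary}[Two inputs]\label{cor:two}
For a beam splitter of transmissivity $0<\eta<1$, the outputs are conditionally independent if and only if both inputs are conditionally Gaussian with the same core. For an amplifier of gain $\eta>1$, they never are.
\end{corollary}

\begin{proof}
The beam splitter has $X_1=-Y_2=\sqrt\eta\,I$ and $X_2=Y_1=\sqrt{1-\eta}\,I$. Hence \eqref{eq:balance} reads $G_1=G_2$, $m_1=m_2$.

The amplifier has $X_1=Y_2=\sqrt\eta\,I$ and $X_2=Y_1=\sqrt{\eta-1}\,Z$, where $Z$ reverses the momenta. Now \eqref{eq:balance} reads $G_1+ZG_2Z=0$ and $m_1+Zm_2Z=0$. All four terms are positive semidefinite, so they vanish. The pair $(0,0)$ is not admissible.
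\end{proof}

Corollaries~\ref{cor:hilbert} and~\ref{cor:two} together give the normal form \eqref{eq:HZH} of \cite{HZH} for every $0<\eta<1$, without the energy and entropy hypotheses.

\begin{example}[New equality states]
Let all inputs have one mode.
\begin{enumerate}[label=(\alph*)]
\item The core $\gamma_{I,0}$ is the vacuum. With $b_j=(j,0)$ and $p_j\propto1/(j\log^2j)$ for $j\ge2$, we obtain a solution for the beam splitter with infinite energy and infinite memory entropy.
\item The pair $G=0$, $m(d\lambda)=(I-\ii\Omega)1_{[1,2]}(\lambda)\,d\lambda$ is admissible. Two copies of this core solve the beam-splitter problem. Its frequency spectrum is continuous, so it does not occur in \eqref{eq:normalform}.
\item Take $N=3$, $X_i=I/\sqrt3$, and $(Y_1,Y_2,Y_3)=(I,I,-2I)/\sqrt6$. The balance equations say that $(G_3,m_3)$ is the average of the other two pairs. The first input may be the vacuum with no memory, and the second may be the two-mode squeezed vacuum, which has $G=0$ and $m=(I-\ii\Omega)\delta_\lambda$. For two inputs, one finite-dimensional memory makes both inputs separable \cite{HZH}. This example shows that the corresponding statement fails for three.
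\end{enumerate}
\end{example}

\begin{remark}[Enlarging the memory is necessary]
Truncate a two-mode squeezed vacuum to its first $k$ Schmidt terms, and send two copies through a balanced beam splitter. Entropy is continuous at bounded energy, so the conditional mutual information tends to zero with growing $k$. Exact solutions on finite-dimensional memories have $\fh_{m_i}=0$ and are separable, whereas the truncations converge to an entangled state. Thus the isometries in Theorem~\ref{thm:stability} cannot be required to be unitary.
\end{remark}

\section{The operator Darmois--Skitovich equation}
\label{sec:equation}

\begin{proposition}[Markov reduction]\label{prop:markov}
Conditions \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:main} are equivalent.
\end{proposition}

\begin{proof}
Let $F$ be the map that Lemma~\ref{lem:normalization} associates with $\omega$. Put $F_+(S):=F(S\otimes I)$ and $F_-(T):=F(I\otimes T)$. Appendix~\ref{app:markov} shows that conditional independence is equivalent to
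\begin{equation}\label{eq:markov}
F(S\otimes T)=F_+(S)F_-(T),\qquad[F_+(S),\alpha_u(F_-(T))]=0
\end{equation}
for all $S,T,u$. By normality, it suffices to test Weyl operators. The modular objects of a product state are tensor products, so \eqref{eq:network} gives
\[
F(W_{A_+}(s)\otimes W_{A_-}(t))=\bigotimes_iK_i(X_is+Y_it).
\]
Hence \eqref{eq:markov} is the pair \eqref{eq:D}, \eqref{eq:M}.
\end{proof}

\begin{proposition}[Classification]\label{prop:classification}
For a full-rank network, \eqref{eq:D} and \eqref{eq:M} hold if and only if there are real symmetric matrices $G_i$, Weyl families $V_i$ in $\cM_i$, and real matrices $C_i(u)$ such that
\begin{gather}
K_i(s)=e^{-s\T G_is/4}V_i(s),\label{eq:form}\\
V_i(s)\,\alpha_u^{(i)}(V_i(t))=e^{-\ii s\T C_i(u)t}\,\alpha_u^{(i)}(V_i(t))\,V_i(s),\label{eq:ccr}\\
\sum_iX_i\T G_iY_i=0,\qquad\sum_iX_i\T C_i(u)Y_i=0\quad(u\in\R).\label{eq:Cbalance}
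\end{gather}
In that case $V_i$ has form $C_i(0)$, and $G_i+\ii(\Omega+C_i(0))\succeq0$.
\end{proposition}

\begin{proof}
Assume \eqref{eq:D} and \eqref{eq:M}. Equal nonzero elementary tensors have proportional factors. Call an operator \emph{regular} if it is a nonzero multiple of a unitary, and fix right inverses $X_i^+,Y_i^+$ of $X_i,Y_i$.

\emph{Every value of $K_i$ is regular.} By continuity, all the functions $K_j$ are nonzero near the origin. For small $v\in\R^{d_i}$, take $s=X_i^+v$ and $t=-Y_i^+v$ in \eqref{eq:D}. The left side is nonzero and has $i$th factor $I$. So $K_i(v)K_i(v)^*$ is a nonzero scalar. The same holds for $-v$, and therefore $K_i(v)$ is regular.

Let $\mathcal S$ be the set of $s$ for which all the $K_j(X_js)$ are regular. Given $s\in\mathcal S$, an index $i$, and a small $s'$, take $t=Y_i^+X_is'$. Every factor on the right of \eqref{eq:D} is regular, and hence so is $K_i(X_i(s+s'))$. Doing this for each $i$ gives $s+s'\in\mathcal S$. The allowed size of $s'$ does not depend on $s$, and $0\in\mathcal S$. Thus $\mathcal S$ is the whole space, and the claim follows because $X_i$ is onto.

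\emph{The scalar parts are Gaussian.} Equation \eqref{eq:D} now shows that $K_i(v)K_i(w)$ is proportional to $K_i(v+w)$ for all $v,w$. So $K_i(v)/\norm{K_i(v)\xi_i}$ is a strongly continuous projective unitary representation of $\R^{d_i}$. By Bargmann's theorem \cite{Bargmann}, any such representation is a continuous phase times a Weyl family. We may therefore write $K_i=\varphi_iV_i$, where $\varphi_i$ is continuous and $V_i$ has some form $\Theta_i$.

By Lemma~\ref{lem:positivity}, $\varphi_i$ is $\Xi_i$-positive for $\Xi_i=\Omega+\Theta_i$, and so $\overline{\varphi_i}$ is $(-\Xi_i)$-positive. By Bochner's theorem, $|\varphi_i|^2$ is the characteristic function of a random vector $Z_i$. Choose the $Z_i$ independent. Taking norms in \eqref{eq:D} shows that $\sum_iX_i\T Z_i$ and $\sum_iY_i\T Z_i$ are independent. Pad all vectors with zeros to a common dimension, and extend the injective maps $X_i\T,Y_i\T$ to invertible square matrices. The Ghurye--Olkin theorem, stated at \eqref{eq:classical}, shows that each $Z_i$ is Gaussian, possibly degenerate.

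For $c\ge\norm{\Xi_i}$, the function $e^{-c|v|^2/4}$ is $(-\Xi_i)$-positive. Hence $\varphi_i(v)e^{-c|v|^2/4}$ is a characteristic function, and its product with its conjugate is Gaussian. By Cram\'er's decomposition theorem, it is itself Gaussian. Thus $\varphi_i(v)=e^{\ii b_i\T v-v\T G_iv/4}$. Absorbing the character into $V_i$ gives \eqref{eq:form}, and $\Xi_i$-positivity gives $G_i+\ii\Xi_i\succeq0$.

\emph{The modular relation.} By \eqref{eq:M} and surjectivity, $V_i(v)$ and $\alpha_u^{(i)}(V_i(w))$ commute up to a phase. This phase is continuous in $(v,w)$. By the Weyl relations, it is multiplicative in each variable. This proves \eqref{eq:ccr}, with $C_i(0)=\Theta_i$.

Finally, consider any families that satisfy \eqref{eq:form} and \eqref{eq:ccr}. For them,
\[
K_i(v)K_i(w)=e^{v\T(G_i-\ii C_i(0))w/2}K_i(v+w).
\]
So \eqref{eq:D} is equivalent to $\sum_iX_i\T(G_i-\ii C_i(0))Y_i=0$. Likewise, \eqref{eq:M} is equivalent to $\sum_iX_i\T C_i(u)Y_i=0$ for all $u$. This proves \eqref{eq:Cbalance} and the converse.
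\end{proof}

\section{Modular geometry without moments}
\label{sec:modular}

In this section, $V$ is any Weyl family in $(\cM,\mu)$ that satisfies \eqref{eq:ccr}. We compute $\mu$ on all products of its modular translates.

Let $\mathcal D$ be the real vector space of finitely supported functions $\R\to\R^d$. Its elements are written $a=\sum_j\delta_{u_j}s_j$. Define a bilinear form and two linear maps by
\[
\sigma(\delta_us,\delta_vt):=s\T C(v-u)t,\qquad T_u\delta_vs:=\delta_{u+v}s,\qquad\Sigma\,\delta_us:=s.
\]
The form $\sigma$ is antisymmetric by \eqref{eq:ccr}. Put
\[
\sW(a):=\exp\Bigl(\frac\ii2\sum_{j<l}\sigma(\delta_{u_j}s_j,\delta_{u_l}s_l)\Bigr)\prod_j\alpha_{u_j}(V(s_j)).
\]
This expression is unchanged when adjacent terms are exchanged, or when adjacent terms with equal $u_j$ are merged. It therefore depends only on $a$, and
\begin{equation}\label{eq:weylD}
\sW(a)\sW(a')=e^{-\ii\sigma(a,a')/2}\sW(a+a'),\qquad\alpha_u(\sW(a))=\sW(T_ua).
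\end{equation}

\subsection{The two-point function as a logarithm}

Let $\mathcal K$ be the space of functions $\Phi(u)=\int e^{\ii u\lambda}\kappa(d\lambda)$, where $\kappa$ is a complex measure on $\R$ and
\[
\norm\Phi_{\mathcal K}:=\max\Bigl\{\int d|\kappa|,\ \int e^\lambda\,d|\kappa|\Bigr\}<\infty.
\]
It is a unital Banach algebra under pointwise multiplication. For real $u$, the values $\Phi(u)$ and $\Phi(u-\ii):=\int e^{\ii u\lambda}e^\lambda\kappa(d\lambda)$ are characters of $\mathcal K$. By uniqueness of Fourier transforms,
\begin{equation}\label{eq:periodic}
\Phi(u-\ii)=\Phi(u)\ \text{ for all }u\in\R\quad\Longrightarrow\quad\Phi\text{ is constant}.
\end{equation}

For $x,y\in\cM$, let $\Phi_{x,y}(u):=\mu(x\alpha_u(y))$. Its measure is $\ip{x^*\xi}{\mathsf P(d\lambda)y\xi}$, where $\mathsf P$ is the spectral measure of $\log\Delta$. Put $\norm x_\sharp:=\max\{\norm{x\xi},\norm{x^*\xi}\}$. The identity $\Delta^{1/2}x\xi=Jx^*\xi$ and the Cauchy--Schwarz inequality give
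\begin{equation}\label{eq:KMS}
\norm{\Phi_{x,y}}_{\mathcal K}\le\norm x_\sharp\norm y_\sharp,\qquad\Phi_{x,y}(u-\ii)=\mu(\alpha_u(y)x).
\end{equation}

\begin{lemma}[Two-point function]\label{lem:log}
There is a $d\times d$ matrix function $L(u)=\int e^{\ii u\lambda}\kappa(d\lambda)$, with entries in $\mathcal K$ and $\kappa(\{0\})=0$, such that
\begin{equation}\label{eq:jump}
L(u)-L(u-\ii)=\ii C(u).
\end{equation}
Define a real-bilinear form by $\Lambda(\delta_us,\delta_vt):=s\T L(v-u)t$. Then, for all $a,a'\in\mathcal D$,
\begin{equation}\label{eq:constant}
\mu\bigl(\sW(a)\sW(T_ua')\bigr)\,e^{\Lambda(a,T_ua')}\quad\text{does not depend on }u.
\end{equation}
For every Borel set $S\subset\R\setminus\{0\}$,
\begin{equation}\label{eq:gram}
\kappa_{jl}(S)=\lim_{\epsilon\to0}\epsilon^{-2}\ip{V(\epsilon e_j)\xi}{\mathsf P(S)V(\epsilon e_l)\xi}.
\end{equation}
In particular, $\kappa$ takes positive semidefinite values.
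\end{lemma}

\begin{proof}
Fix $j,l$, and let $\Phi_\epsilon:=\Phi_{V(\epsilon e_j),V(\epsilon e_l)}$. By \eqref{eq:KMS} and strong continuity of $V$, the map $\epsilon\mapsto\Phi_\epsilon$ is continuous into $\mathcal K$, and $\Phi_0=1$. For small $\epsilon$, the logarithmic series therefore defines $\log\Phi_\epsilon\in\mathcal K$, continuously in $\epsilon$.

Equations \eqref{eq:KMS} and \eqref{eq:ccr} give $\Phi_\epsilon(u-\ii)=e^{\ii\epsilon^2C_{jl}(u)}\Phi_\epsilon(u)$. Hence
\[
(\log\Phi_\epsilon)(u-\ii)-(\log\Phi_\epsilon)(u)-\ii\epsilon^2C_{jl}(u)\in2\pi\ii\mathbb Z.
\]
For fixed $u$, this quantity is continuous in $\epsilon$ and vanishes at $\epsilon=0$. It is therefore zero. Fix one small $\epsilon>0$, and let $L_{jl}$ be $-\epsilon^{-2}\log\Phi_\epsilon$ with the atom of its measure at $0$ removed. This proves \eqref{eq:jump}.

The function in \eqref{eq:constant} belongs to $\mathcal K$. Replacing $u$ by $u-\ii$ multiplies its first factor by $e^{\ii\sigma(a,T_ua')}$, by \eqref{eq:KMS} and \eqref{eq:weylD}. By \eqref{eq:jump}, it multiplies the second factor by the inverse phase. So \eqref{eq:periodic} applies.

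As a special case of \eqref{eq:constant},
\[
\ip{V(\epsilon e_j)\xi}{\Delta^{\ii u}V(\epsilon e_l)\xi}
=c_{jl}(\epsilon)\,e^{\epsilon^2L_{jl}(u)}
=c_{jl}(\epsilon)\bigl(1+\epsilon^2L_{jl}(u)+O(\epsilon^4)\bigr),
\]
with the error measured in $\mathcal K$. Setting $u=0$ shows that $c_{jl}(\epsilon)\to1$. Comparing the measures of the two sides on $S$ gives \eqref{eq:gram}, whose right side is a limit of Gram matrices.
\end{proof}

\subsection{Separation of the thermal and classical parts}

For $a=\sum_j\delta_{u_j}s_j$, let $f_a(\lambda):=\sum_je^{-\ii u_j\lambda}s_j$ for $\lambda>0$.

\begin{proposition}[State of the memory fields]\label{prop:state}
There are a positive semidefinite matrix measure $m$ on $(0,\infty)$, satisfying the first condition in \eqref{eq:admissible}, and a probability measure $p$ on $\R^d$ such that
\begin{gather}
C(u)=\Ima\int e^{-\ii u\lambda}m(d\lambda),\qquad\sigma(a,a')=\Ima\ip{f_a}{f_{a'}},\label{eq:Cm}\\
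\mu(\sW(a))=\tau_m(W(f_a))\int e^{\ii b\T\Sigma a}\,p(db).\label{eq:state}
\end{gather}
\end{proposition}

\begin{proof}
By \eqref{eq:jump}, $\ii C$ is the Fourier transform of $\theta:=(1-e^\lambda)\kappa$. Since $C$ is real, $\theta(-S)=-\overline{\theta(S)}$. Define $m(S):=2\theta(-S)$ for $S\subset(0,\infty)$. This measure is positive semidefinite and satisfies \eqref{eq:Cm}. For $\lambda>0$,
\[
\kappa(-d\lambda)=\frac{m(d\lambda)}{2(1-e^{-\lambda})},\qquad
\kappa(d\lambda)=\frac{\overline{m(d\lambda)}}{2(e^\lambda-1)}.
\]
It follows that $\int\coth(\lambda/2)\Tr m(d\lambda)=2\Tr\kappa(\R)<\infty$, and that
\[
\Lambda(a,a')=\tfrac12\ip{f_a}{(1+\mathsf n)f_{a'}}+\tfrac12\ip{f_{a'}}{\mathsf nf_a}.
\]

Put $\chi(a):=\mu(\sW(a))/\tau_m(W(f_a))$. The families $\sW(a)$ and $W(f_a)$ have the same multiplier. Using \eqref{eq:twopoint}, we obtain
\[
\chi(a+T_ua')=\frac{\mu(\sW(a)\sW(T_ua'))\,e^{\Lambda(a,T_ua')}}{\tau_m(W(f_a))\,\tau_m(W(f_{a'}))}.
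\]
By \eqref{eq:constant}, this does not depend on $u$. We can thus move the terms of $a$ to time zero one by one, which gives $\chi(a)=\chi(\delta_0\Sigma a)$.

It remains to show that the continuous function $s\mapsto\chi(\delta_0s)$ is positive definite. Consider the averages
\begin{equation}\label{eq:averages}
a_k(s):=k^{-2}\sum_{j=0}^{k^2-1}\delta_{j/k}\,s.
\end{equation}
They satisfy $\Sigma a_k(s)=s$ and $f_{a_k(s)}=w_ks$ for scalar functions $|w_k|\le1$. Summing the geometric series shows that $w_k(\lambda)\to0$ for every $\lambda>0$. By dominated convergence, $f_{a_k(s)}\to0$ in $\mathfrak d$. Therefore
\[
\chi(\delta_0(t-s))=\lim_{k\to\infty}\mu\bigl(\sW(a_k(s))^*\sW(a_k(t))\bigr).
\]
The right side is a positive definite kernel, and Bochner's theorem supplies $p$.
\end{proof}

The thermal part automatically has finite variance. Heavy tails can occur only in $p$, which explains why no energy assumption is needed.

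\section{Thermal realization inside the memories}
\label{sec:thermal}

We will twice use the following observation. If the Fourier transform of a finite complex measure on $(0,\infty)$ has vanishing real part, or vanishing imaginary part, then the measure is zero. Indeed, the measure and its reflected conjugate live on disjoint half-lines.

\begin{proposition}[The algebra of the memory fields]\label{prop:algebra}
Let $\cN\subset\cM$ be the von Neumann algebra generated by $\sW(\mathcal D)$. There is an isomorphism $\cN\simeq\cQ_m\vt L^\infty(p)$ under which
\[
\mu|_\cN=\tau_m\otimes p,\qquad V(s)=W(s)\otimes e^{\ii b\T s}.
\]
There is also a $\mu$-preserving normal conditional expectation $\cE:\cM\to\cN$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:state}, the unitaries $\sW_0(a):=W(f_a)\otimes e^{\ii b\T\Sigma a}$ have the same multiplier and the same expectations as $\sW(a)$. Both $\mu$ and $\tau_m\otimes p$ are faithful and normal. By uniqueness of the GNS representation, $\sW(a)\mapsto\sW_0(a)$ extends to a state-preserving isomorphism of the generated von Neumann algebras.

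We check that the $\sW_0(a)$ generate all of $\cQ_m\vt L^\infty(p)$. For the averages \eqref{eq:averages}, $\sW_0(a_k(s))\to I\otimes e^{\ii b\T s}$ strongly. The generated algebra thus contains $I\otimes L^\infty(p)$, and hence every $W(f_a)\otimes I$.

It now suffices to show that the real subspace $\{f_a\}$ is dense in $\mathfrak d$. Let $g$ be orthogonal to it for the real part of the inner product of $\mathfrak d$. The Fourier transform of the finite vector measure $\coth(\lambda/2)\,m(d\lambda)g(\lambda)$ then has vanishing real part. This measure is therefore zero, and so $g=0$.

Finally, $\cN$ is $\alpha$-invariant by \eqref{eq:weylD}, so Takesaki's theorem gives $\cE$.
\end{proof}

\begin{lemma}[Discreteness]\label{lem:discrete}
If $\cM=\cB(\cH_U)$, then $\Tr e^{-h}<\infty$ on $\fh_m$, and $p$ is purely atomic.
\end{lemma}

\begin{proof}
The density operator $\mu$ has an eigenbasis, so $\Delta$ has pure point spectrum. By \eqref{eq:gram}, $m$ is carried by a countable set. Hence $e^{-h}$ has an eigenbasis, with eigenvalues $q_\ell$.

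For a finite set $F$ of modes, apply \eqref{eq:split} to the type I factor that they generate. This gives $\mu=\bigl(\bigotimes_{\ell\in F}\tau(q_\ell)\bigr)\otimes\nu_F$ for a density operator $\nu_F$. As in \cite{HZH}, comparison of the largest eigenvalues yields $\prod_{\ell\in F}(1-q_\ell)\ge\norm\mu_\infty>0$. Thus $\sum_\ell q_\ell<\infty$.

By \eqref{eq:fock}, we can now apply \eqref{eq:split} with $\cB=\cQ_m$. Then $\cP=\cB(\cH_K)$ and $\cP_0=L^\infty(p)$. By bimodularity, the density operator $\nu$ of $p\circ\cE_0$ commutes with $L^\infty(p)$. Its eigenspaces are finite-dimensional, so $\nu$ and the unitaries $e^{\ii b\T s}$ have a common eigenbasis. The Fourier transform $\Tr(\nu e^{\ii b\T s})$ of $p$ is therefore a countable mixture of characters.
\end{proof}

\section{Joint-state reconstruction and converse}
\label{sec:reconstruction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
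By Proposition~\ref{prop:markov}, it remains to prove (ii)$\Leftrightarrow$(iii).

Assume (ii), and fix one input. Proposition~\ref{prop:classification} provides $G$ and $V$. Propositions~\ref{prop:state} and~\ref{prop:algebra} then provide $m$, $p$, $\cN$ and $\cE$. The pair $(G,m)$ is admissible because $C(0)=\Ima m((0,\infty))$. The operator $K(s)$ lies in $\cN$ and equals \eqref{eq:modelK} there. For $y\in\cM$, \eqref{eq:symmetric} gives
\begin{equation}\label{eq:reconstruct}
(K(s),y)_\mu=(K(s),\cE y)_{\tau_m\otimes p}=\gamma^p(W_A(s)\otimes\cE y).
\end{equation}
The left side is $\rho(W_A(s)\otimes y)$, so \eqref{eq:CG} holds.

By \eqref{eq:Cm},
\[
\sum_iX_i\T C_i(u)Y_i=\Ima\int e^{-\ii u\lambda}\sum_iX_i\T m_i(d\lambda)Y_i.
\]
The observation at the start of Section~\ref{sec:thermal} shows that \eqref{eq:Cbalance} is equivalent to \eqref{eq:balance}. This proves (iii).

Conversely, assume (iii). Then $\mu=(\tau_m\otimes p)\circ\cE$ for each input, so $\cE$ preserves $\mu$. The operators \eqref{eq:modelK} satisfy \eqref{eq:reconstruct}, and hence they are the normalized function of $\rho$. By Takesaki's theorem,
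\[
\alpha_u(W(s)\otimes e^{\ii b\T s})=W(e^{-\ii uh}s)\otimes e^{\ii b\T s}.
\]
Thus \eqref{eq:form} and \eqref{eq:ccr} hold, with $C(u)$ given by \eqref{eq:Cm}. The balance equations imply \eqref{eq:Cbalance}, and Proposition~\ref{prop:classification} gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hilbert}]
Suppose that the conditional mutual information vanishes, and use the objects constructed above. By Lemma~\ref{lem:discrete} and \eqref{eq:split}, we have $\cH_U=\cF(\fh_m)\otimes\cH_K$, $\cE=\id\otimes\cE_0$, and $p=\sum_jp_j\delta_{b_j}$. Let $P_j\in\cB(\cH_K)$ be the minimal projections of $L^\infty(p)$. By bimodularity, $\cE_0(y)=\sum_j\Tr(\nu_jy)P_j$ for density operators $\nu_j$ on $P_j\cH_K$. Substituting this into \eqref{eq:CG} gives \eqref{eq:normalform}.

Conversely, start from \eqref{eq:normalform}, restrict to the supports, and merge sectors with equal displacements. The same formula for $\cE_0$ shows that each input is conditionally Gaussian, so Theorem~\ref{thm:main} applies.
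\end{proof}

\section{Stability}
\label{sec:stability}

A sequence of approximate solutions has a limit that is an exact solution, although its memory is a general von Neumann algebra. We approximate that limit by a solution with finitely many modes and sectors, and then transfer the approximation back to the sequence.

\subsection{Finite-mode approximation of exact solutions}

\begin{proposition}\label{prop:approx}
Let $\rho_1,\dots,\rho_N$ satisfy condition \textup{(iii)} of Theorem~\ref{thm:main}, and let $\epsilon>0$. There are admissible pairs $(\widetilde G_i,\widetilde m_i)$ that satisfy \eqref{eq:balance}, with each $\widetilde m_i$ finitely supported, such that the following holds for every input. There is a factorization $\cM=\cQ_{\widetilde m}\vt\cP$ for which
\begin{equation}\label{eq:approx}
\Bigl\lVert\rho-\sum_{j\in\mathcal J}p_j\,\gamma_{\widetilde G,\widetilde m}^{b_j}\otimes\nu_j\Bigr\rVert<\epsilon.
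\end{equation}
Here $(p_j)$ is a probability distribution on a finite set $\mathcal J$. The $\nu_j$ are normal states on $\cP$, and $\nu_j(z_j)=1$ for mutually orthogonal projections $z_j\in\cP$.
\end{proposition}

\begin{proof}
The first two steps apply the same linear operation to the parameters of all inputs. They therefore preserve \eqref{eq:balance}.

\emph{Step 1: removing extreme frequencies.} Let $I_r:=[1/r,r)$. Splitting $m$ over $I_r$ and its complement factors $(\cQ_m,\tau_m)$. Let $\cE_r$ be the $\tau_m$-preserving expectation onto the first factor. Then
\begin{gather*}
\gamma_{G,m}\circ(\id\otimes\cE_r)=\gamma_{\widetilde G,\,m|_{I_r}}\otimes\tau_{m|_{I_r^c}},\\
\widetilde G:=G+\int_{I_r^c}\coth(\lambda/2)\Rea m(d\lambda),
\end{gather*}
as one sees by applying $\cE_r$ to $K(s)$. The new pair is admissible by Lemma~\ref{lem:positivity}.

The ranges of the $\cE_r$ increase and generate $\cQ_m$. The functionals $\tau_m(x\,\cdot\,)$, with $x$ in one of these ranges, are norm dense in the predual. Each of them is fixed by $\cE_r$ for large $r$. Sums of product functionals are dense in the predual of $\cB_A\vt\cQ_m$, so $\gamma\circ(\id\otimes\cE_r)\to\gamma$ in norm. Fix a large $r$, and write $m$ for $m|_{I_r}$ and $\gamma$ for $\gamma_{\widetilde G,m}$ in the next step.

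\emph{Step 2: discretizing the frequencies.} Divide $I_r$ into $n$ equal intervals $S_l$, and choose $\lambda_l\in S_l$. Let $P_l$ project $\fh_m$ onto $\{1_{S_l}v:v\in\C^d\}$, and put
\[
P:=\sum_lP_l,\qquad\widetilde h:=\sum_l\lambda_lP_l+(1-P)h(1-P),\qquad\widetilde m:=\sum_lm(S_l)\delta_{\lambda_l}.
\]
Both $h$ and $\widetilde h$ have spectrum in $[1/r,r]$, and both preserve the space of functions supported in $S_l$. On that space,
\[
h-\widetilde h=P_l(h-\lambda_l)+(1-P_l)(h-\lambda_l)P_l.
\]
The two terms have orthogonal ranges, rank at most $d$, and norm at most $r/n$. Hence $\norm{h-\widetilde h}_\HS^2\le2dr^2/n$. By Lemma~\ref{lem:thermal}, $\norm{\tau_h-\tau_{\widetilde h}}\to0$ on the Weyl $C^*$-algebra as $n\to\infty$.

Factor states at distance less than $2$ are quasi-equivalent \cite{BR}. For large $n$, we may thus identify $\cQ_h$ with $\cQ_{\widetilde h}$, keeping the Weyl operators fixed. Let $\widetilde\xi$ represent the faithful state $\tau_{\widetilde h}$ in the natural cone of $\xi$. It has the same modular conjugation as $\xi$, and $\norm{\xi-\widetilde\xi}^2\le\norm{\tau_h-\tau_{\widetilde h}}$ \cite[Section~2.5.4]{BR}.

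Let $\Psi$ be the map of Lemma~\ref{lem:normalization} for $\gamma$, and set $\gamma':=\ip{\widetilde\xi}{\Psi(\cdot)\widetilde\xi}$. Then
\[
\norm{\gamma-\gamma'}\le2\norm{\tau_h-\tau_{\widetilde h}}^{1/2}.
\]
The state $\gamma'$ has marginal $\tau_{\widetilde h}$ and the same normalized function $e^{-s\T\widetilde Gs/4}W(s)$ as $\gamma$. The subspace $P\fh_m$ reduces $\widetilde h$ and contains the constant functions. It is naturally isometric to $\fh_{\widetilde m}$, with $\widetilde h$ acting as multiplication by $\lambda$. Therefore
\[
\cQ_m=\cQ_{\widetilde m}\vt\cQ^{\mathrm{res}},\qquad\gamma'=\gamma_{\widetilde G,\widetilde m}\otimes\tau^{\mathrm{res}},
\]
where $(\cQ^{\mathrm{res}},\tau^{\mathrm{res}})$ belongs to $(1-P)\fh_m$. The pair $(\widetilde G,\widetilde m)$ is admissible because $\widetilde m$ and $m$ have the same total mass.

\emph{Step 3: discretizing the displacements.} The first two steps factor the original algebra as $\cN=\cQ_{\widetilde m}\vt\cP_0$, with $L^\infty(p)\subset\cP_0$. They approximate the original core by the product of $\widetilde\gamma:=\gamma_{\widetilde G,\widetilde m}$ and a state of the remaining modes. The error is unchanged by displacements.

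The map $b\mapsto\widetilde\gamma^b$ is norm continuous. Hence there are a finite Borel partition of $\R^d$ and points $b_j$ such that replacing $b$ by $b_j$ on the $j$th cell has arbitrarily small mean error under $p$. Let $z_j\in L^\infty(p)$ be the indicators of the cells of positive mass $p_j$. We obtain \eqref{eq:approx} on $\cB_A\vt\cN$. Composing with $\cE=\id\otimes\cE_0$, as in \eqref{eq:split}, gives it on $\cB_A\vt\cM$.
\end{proof}

\subsection{Limits of approximate solutions}

Fix a free ultrafilter $\fu$ on $\N$. Given Hilbert spaces $\cH_k$, let $\mathfrak A$ be the $C^*$-algebra of bounded sequences $y_k\in\cB(\cH_k)$. It acts by left multiplication on the Hilbert-space ultraproduct $\prod_\fu\HS(\cH_k)$. Let $\widehat\cM$ be the weak closure of its image. We use two facts about this Groh--Raynaud ultraproduct \cite{Raynaud}, \cite[Section~3]{AH}.
\begin{enumerate}[label=(U\arabic*)]
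\item The predual of $\widehat\cM$ is the Banach-space ultraproduct of the trace classes, with pairing $\lim_\fu\Tr(\eta_ky_k)$. Every normal state is represented by a sequence of density operators.
\item The commutant of $\widehat\cM$ is generated by the right multiplications by elements of $\mathfrak A$.
\end{enumerate}

Let $\mathcal G$ be a fixed Hilbert space with finite-rank projections $\Pi_n\uparrow I$. Call a bounded sequence of trace-class operators $\eta_k$ on $\mathcal G\otimes\cH_k$ \emph{tight} if $\sup_k\norm{\eta_k-\Pi_n\eta_k\Pi_n}_1\to0$. Such a sequence defines a normal functional $\eta$ on $\cB(\mathcal G)\vt\widehat\cM$, with
\begin{equation}\label{eq:limit}
\eta(T\otimes(y_k))=\lim_\fu\Tr[\eta_k(T\otimes y_k)],\qquad\norm\eta=\lim_\fu\norm{\eta_k}_1.
\end{equation}
For finite-dimensional $\mathcal G$, this follows from (U1) and Kaplansky's density theorem. The general case follows by uniform approximation.

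Inputs of energy at most $E$ form a tight sequence. Indeed, if $\Pi_n$ projects onto $H_A<n$, then $\norm{\rho_k-\Pi_n\rho_k\Pi_n}_1\le2\sqrt{E/n}$.

\begin{lemma}[Exactness of the limit]\label{lem:limit}
For each $k$, let $\rho_{1,k},\dots,\rho_{N,k}$ be inputs with Hilbert-space memories and energies at most $E$. Suppose that $I(A_+:A_-\mid U)_{\omega_k}\to0$. Let $\rho_i$ be the limit states on $\cB_{A_i}\vt\widehat\cM_i$, and let $e_i$ be the supports of their memory marginals. Then the inputs $\rho_i$, with memories $\cM_i:=e_i\widehat\cM_ie_i$, have conditionally independent outputs.
\end{lemma}

The proof is given in Appendix~\ref{app:limit}.

\subsection{Return to the original memories}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Suppose that the theorem fails. For each $k$, choose inputs $\rho_{i,k}$ that violate it with $\delta=1/k$ and $R=k$. By Lemma~\ref{lem:limit} and Theorem~\ref{thm:main}, their limits satisfy (iii). Apply Proposition~\ref{prop:approx} with an $\epsilon$ such that $3\epsilon+2\sqrt{3\epsilon}\le\varepsilon$.

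Fix one input, and write $\cH_k$ for its memory spaces. Put $\widetilde\gamma:=\gamma_{\widetilde G,\widetilde m}$. The space $\fh_{\widetilde m}$ is finite-dimensional, so $\cQ_{\widetilde m}=\cB(\cH_Q)$. Choose an orthonormal basis $|0\rangle,|1\rangle,\dots$ of $\cH_Q$, and let $\Pi$ project onto its first $D$ vectors. Consider the finite column
\[
x:=\sum_{r<D}\sum_{j\in\mathcal J}|r,j\rangle\otimes x_{rj},\qquad
x_{rj}:=|0\rangle\langle r|\otimes z_j\in\cM\subset\widehat\cM,
\]
where the vectors $|r,j\rangle$ lie in an external copy of $\cH_Q\otimes\C^{\mathcal J}$. It is a contraction. For a normal functional $\eta$ on $\cB_A\vt\widehat\cM$, write $x\eta x^*:=\eta(x^*\cdot x)$.

Let $\widehat\nu_j$ be the state $|0\rangle\langle0|\otimes\nu_j$ of $\cM$, extended to $\widehat\cM$ by compression with $e$. Since $\nu_j(z_l)=\delta_{jl}$, the map $\eta\mapsto x\eta x^*$ sends the approximating state in \eqref{eq:approx} to $\Pi\zeta\Pi$, where
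\[
\zeta:=\sum_jp_j\,\widetilde\gamma^{b_j}\otimes|j\rangle\langle j|\otimes\widehat\nu_j.
\]
For large $D$, we therefore have $\norm{x\rho x^*-\zeta}<2\epsilon$.

By Kaplansky's theorem, $x$ is a strong limit of contractive columns $x'=(x_k)$ with entries in $\mathfrak A$. For these,
\[
\norm{x'\rho x'^*-x\rho x^*}\le2\mu\bigl((x'-x)^*(x'-x)\bigr)^{1/2}.
\]
Choose $x'$ with $\norm{x'\rho x'^*-\zeta}<3\epsilon$. Its components are contractions $x_k:\cH_k\to\Pi\cH_Q\otimes\C^{\mathcal J}\otimes\cH_k$.

By (U1), $\widehat\nu_j$ is represented by density operators $\nu_{j,k}$ on $\cH_k$. Set
\[
\zeta_k:=\sum_jp_j\,\widetilde\gamma^{b_j}\otimes|j\rangle\langle j|\otimes\nu_{j,k}.
\]
The sequence $x_k\rho_kx_k^*-\zeta_k$ is tight for $\mathcal G=\cH_A\otimes\cH_Q\otimes\C^{\mathcal J}$, and its limit is $x'\rho x'^*-\zeta$. By \eqref{eq:limit},
\[
\norm{x_k\rho_kx_k^*-\zeta_k}_1<3\epsilon
\]
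for all $k$ in a set belonging to $\fu$. In particular, $\Tr(x_k\rho_kx_k^*)>1-3\epsilon$ for these $k$.

Adjoin one label $\star$ to $\mathcal J$, and define the isometry
\[
S_k:=x_k+|0,\star\rangle\otimes(I-x_k^*x_k)^{1/2}.
\]
The gentle measurement inequality gives
\[
\norm{S_k\rho_kS_k^*-\zeta_k}_1\le2\sqrt{3\epsilon}+3\epsilon\le\varepsilon.
\]
The state $\zeta_k$ has the form \eqref{eq:normalform}, with the label $\star$ counted as an unoccupied part of one sector.

Intersect the $N$ sets in $\fu$ obtained from the $N$ inputs. The last estimate then holds for all inputs at once, for arbitrarily large $k$. The cores satisfy \eqref{eq:balance}, and the numbers of modes and sectors do not depend on $k$. Once $k$ exceeds these numbers, this contradicts the choice of the $\rho_{i,k}$.
\end{proof}

\section{Conclusion}

For a full-rank Gaussian network with independent inputs, conditional independence of two outputs forces every input to be conditionally Gaussian. The only constraints between the inputs are the linear equations \eqref{eq:balance}. This holds for all von Neumann algebra memories and needs no finiteness of energy or entropy.

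At bounded physical energy, the classification for Hilbert-space memories is stable in trace norm up to memory isometries, uniformly in the memory dimension. The proof is by compactness and gives no explicit bound on $\delta$ or $R$. Finding such bounds remains open.

\appendix

\section{Markov structure for a general memory}
\label{app:markov}

We prove that \eqref{eq:recovery} holds for some normal u.c.p.\ map $\cR$ if and only if \eqref{eq:markov} holds.

Assume \eqref{eq:recovery}. The map $\cR_1(y):=\cR(I\otimes y)$ preserves $\mu$ and every functional $(F_+(S),\cdot\,)_\mu$. If $\cR_1(y)=y$, then $\cR_1(y^*y)-y^*y$ is positive and has zero expectation, so it vanishes. The fixed points of $\cR_1$ thus form a von Neumann algebra $\mathcal A$.

Apply the mean ergodic theorem to the contraction $y\xi\mapsto\cR_1(y)\xi$. Since $\xi$ is separating, the Ces\`aro means of $\cR_1$ converge pointwise strongly to a $\mu$-preserving conditional expectation $\cE$ onto $\mathcal A$. It is normal because $\mu$ is faithful and normal. By Takesaki's theorem, $\mathcal A$ is $\alpha$-invariant. Moreover,
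\[
(F_+(S),y)_\mu=(F_+(S),\cE y)_\mu=(\cE F_+(S),y)_\mu,
\]
so $F_+(S)\in\mathcal A$.

The algebra $I\otimes\mathcal A$ lies in the multiplicative domain of $\cR$. For $x,y\in\cM$ and $a,a'\in\mathcal A$, it follows that
\[
\ip{xa\xi}{F_-(T)^\circ ya'\xi}=\omega(I\otimes T\otimes a^*x^*ya')=\mu\bigl(a^*\cR(T\otimes x^*y)a'\bigr).
\]
By continuity,
\begin{equation}\label{eq:module}
\ip{x\eta}{F_-(T)^\circ y\eta'}=\ip\eta{\cR(T\otimes x^*y)\eta'},\qquad\eta,\eta'\in L^2(\mathcal A).
\end{equation}

For $a\in\mathcal A$, the operator $a^\circ$ commutes with $\cM$, and both $a^\circ$ and its adjoint preserve $L^2(\mathcal A)$. Using \eqref{eq:module} twice, we get
\begin{align*}
\ip{x\xi}{F_-(T)^\circ a^\circ y\xi}
&=\ip\xi{\cR(T\otimes x^*y)a^\circ\xi}\\
&=\ip{(a^\circ)^*\xi}{\cR(T\otimes x^*y)\xi}
=\ip{x\xi}{a^\circ F_-(T)^\circ y\xi}.
\end{align*}
So $F_-(T)$ commutes with the $\alpha$-invariant algebra $\mathcal A$. This gives the commutation relation in \eqref{eq:markov}. The product relation follows from
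\begin{align*}
\omega(S\otimes T\otimes y)&=\ip\xi{\cR(T\otimes y)F_+(S)^\circ\xi}\\
&=\ip\xi{F_-(T)^\circ yF_+(S)^\circ\xi}=(F_+(S)F_-(T),y)_\mu.
\end{align*}

Conversely, assume \eqref{eq:markov}. Let $\mathcal A$ be generated by all $\alpha_u(F_+(S))$. Let $\Psi_-$ be the map of Lemma~\ref{lem:normalization} for the marginal on $A_-U$, and let $\cR(z)$ be the compression of $\Psi_-(z)$ to $L^2(\mathcal A)$. This defines a normal u.c.p.\ map. The operators $\Psi_-(T\otimes y)=F_-(T)^\circ y$ commute with $\mathcal A^\circ$, and so does the projection onto $L^2(\mathcal A)$. Hence $\cR(z)$ lies in the commutant of $\mathcal A^\circ$ on $L^2(\mathcal A)$, which is $\mathcal A$. Finally,
\[
\omega(S\otimes I\otimes\cR(T\otimes y))=\ip\xi{F_-(T)^\circ yF_+(S)^\circ\xi}=\omega(S\otimes T\otimes y).
\]
By normality, this proves \eqref{eq:recovery}.\qed

\section{Distance between thermal states}

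\begin{lemma}\label{lem:thermal}
For each $r>1$, there is a constant $c_r$ with the following property. If $h$ and $\widetilde h$ are self-adjoint operators on $\fh$ with spectra in $[1/r,r]$, then
\[
\norm{\tau_h-\tau_{\widetilde h}}\le c_r\norm{h-\widetilde h}_\HS
\]
on the Weyl $C^*$-algebra over $\fh$.
\end{lemma}

\begin{proof}
The Weyl algebras over finite-dimensional complex subspaces $\mathfrak k\subset\fh$ have dense union. It is therefore enough to bound the distance on each of them. Let $\mathsf n_1,\mathsf n_2$ be the compressions of $(e^h-1)^{-1}$ and $(e^{\widetilde h}-1)^{-1}$ to $\mathfrak k$. Their spectra lie in a compact subinterval of $(0,\infty)$ that depends only on $r$.

The restricted states are the Gibbs states $\tau_1,\tau_2$ on $\cF(\mathfrak k)$ with one-particle Hamiltonians $h_j=\log(1+\mathsf n_j^{-1})$. Pinsker's inequality, applied in both directions, gives
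\[
\norm{\tau_1-\tau_2}_1^2\le\Tr[(\tau_1-\tau_2)(\log\tau_1-\log\tau_2)]
=\Tr_{\mathfrak k}[(\mathsf n_1-\mathsf n_2)(h_2-h_1)].
\]
A function holomorphic near a compact interval is Lipschitz in Hilbert--Schmidt norm on self-adjoint operators with spectrum in that interval. This follows from Cauchy's formula and the resolvent identity. Apply it to $\log(1+1/x)$ and to $(e^x-1)^{-1}$. Since compression does not increase the Hilbert--Schmidt norm, the right side is at most $c_r^2\norm{h-\widetilde h}_\HS^2$.
\end{proof}

\section{Recovery maps in the ultraproduct}
\label{app:limit}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $\cH_{i,k}$ be the memory spaces, and put
\[
\cH_{U,k}:=\bigotimes_i\cH_{i,k},\qquad\widehat\cM:=\widehat\cM_1\vt\cdots\vt\widehat\cM_N,\qquad e:=\bigotimes_ie_i.
\]
Thus $\cM=e\widehat\cM e$. Let $\omega$ be the output state of the limit inputs on $\cB_{A_+}\vt\cB_{A_-}\vt\widehat\cM$.

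We first map sequences of joint memory operators into $\widehat\cM$. Termwise tensor multiplication defines an isometry
\[
\iota:\bigotimes_i\prod\nolimits_\fu\HS(\cH_{i,k})\longrightarrow\prod\nolimits_\fu\HS(\cH_{U,k}).
\]
For a bounded sequence $Z=(Z_k)$ with $Z_k\in\cB(\cH_{U,k})$, acting by left multiplication, set $\Gamma(Z):=\iota^*Z\iota$. This map is u.c.p. The isometry $\iota$ intertwines the right multiplications by each $\mathfrak A_i$, and $Z$ commutes with them. By (U2) and the commutation theorem for tensor products, $\Gamma(Z)\in\widehat\cM$.

Every trace-class operator is a product of two Hilbert--Schmidt operators. Hence a normal functional $\eta_i=(\eta_{i,k})$ on $\widehat\cM_i$ is a matrix coefficient of two vectors, and
\begin{equation}\label{eq:Gamma}
\Bigl(\bigotimes_i\eta_i\Bigr)(\Gamma(Z))=\lim_\fu\Tr\Bigl[\Bigl(\bigotimes_i\eta_{i,k}\Bigr)Z_k\Bigr].
\end{equation}

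Let $\mathfrak C$ be the maximal $C^*$-tensor product of the Weyl $C^*$-algebra of $A_-$ with $\mathfrak A_1,\dots,\mathfrak A_N$. It has a natural homomorphism $\pi$ onto a weakly dense subalgebra of $\cB_{A_-}\vt\widehat\cM$. It also has evaluation homomorphisms $z\mapsto z_k\in\cB(\cH_{A_-}\otimes\cH_{U,k})$. Let $\cR_k$ be the map in \eqref{eq:FR} for $\omega_k$, and define a u.c.p.\ map $\cR_0:\mathfrak C\to\cM$ by
\[
\cR_0(z):=e\,\Gamma\bigl((\cR_k(z_k))_k\bigr)\,e.
\]
For $z=W_{A_-}(t)\otimes y_1\otimes\cdots\otimes y_N$, we have
\begin{equation}\label{eq:limitrecovery}
\begin{aligned}
\omega(W_{A_+}(s)\otimes\pi(z))
&=\lim_\fu\omega_k(W_{A_+}(s)\otimes z_k)\\
&=\lim_\fu\omega_k(W_{A_+}(s)\otimes I\otimes\cR_k(z_k))\\
&=\omega(W_{A_+}(s)\otimes I\otimes\cR_0(z)).
\end{aligned}
\end{equation}
The first equality holds because, by \eqref{eq:network}, both sides factor over the inputs. The second follows from \eqref{eq:FR}. The third is \eqref{eq:Gamma} for $\eta_i=\rho_i(W_{A_i}(X_is)\otimes\cdot\,)$, together with $\omega(I\otimes I\otimes e)=1$. By linearity and continuity, \eqref{eq:limitrecovery} holds for all $z\in\mathfrak C$.

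It remains to extend $\cR_0$ normally. Represent $\cM$ on $L^2(\cM)$. For $a\in\cM'$ and $z\ge0$, the case $s=0$ of \eqref{eq:limitrecovery} gives
\[
0\le\ip{a\xi}{\cR_0(z)a\xi}\le\norm a^2\mu(\cR_0(z))=\norm a^2\,\omega(I\otimes\pi(z)).
\]
Call a functional on $\mathfrak C$ \emph{$\pi$-normal} if it is the composition of $\pi$ with a normal functional. Such functionals form a closed subspace isometric to the predual of $\cB_{A_-}\vt\widehat\cM$. A positive functional dominated by a $\pi$-normal one is again $\pi$-normal.

The vector functionals of the vectors $a\xi$ span a dense subspace of $\cM_*$. Hence $\eta\circ\cR_0$ is $\pi$-normal for every $\eta\in\cM_*$. Taking adjoints, we obtain a normal map $\cR:\cB_{A_-}\vt\widehat\cM\to\cM$ with $\cR\circ\pi=\cR_0$. It is u.c.p.\ by Kaplansky's theorem. By normality, \eqref{eq:limitrecovery} extends to \eqref{eq:recovery}.

In particular, $\mu(\cR(I\otimes(I-e)))=0$, and faithfulness gives $\cR(I\otimes e)=e$. The restriction of $\cR$ to $\cB_{A_-}\vt\cM$ is therefore unital, and it is the required recovery map.
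\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Darmois} G.~Darmois, Analyse g\'en\'erale des liaisons stochastiques, \emph{Rev. Inst. Internat. Statist.} 21 (1953), 2--8.

\bibitem{Skitovich} V.~P. Skitovich, On a property of the normal distribution, \emph{Dokl. Akad. Nauk SSSR} 89 (1953), 217--219.

\bibitem{GO} S.~G. Ghurye and I.~Olkin, A characterization of the multivariate normal distribution, \emph{Ann. Math. Statist.} 33 (1962), 533--541.

\bibitem{Springer} S.~C. Springer, J.~Lee, M.~Bellini, and M.~S. Kim, Conditions for factorizable output from a beam splitter, \emph{Phys. Rev. A} 79 (2009), 062303.

\bibitem{Cuesta} J.~Cuesta, A stable quantum Darmois--Skitovich theorem, \emph{J. Math. Phys.} 61 (2020), 022201.

\bibitem{ZZ} X.~Zhao and Q.~Zhuang, Efficient learning of bosonic unitaries beyond the Gaussian class, arXiv:2607.27534 (2026).

\bibitem{GengNair} Y.~Geng and C.~Nair, The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages, \emph{IEEE Trans. Inf. Theory} 60 (2014), 2087--2104.

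\bibitem{AJN} V.~Anantharam, V.~Jog, and C.~Nair, Unifying the Brascamp--Lieb inequality and the entropy power inequality, \emph{IEEE Trans. Inf. Theory} 68 (2022), 7665--7684.

\bibitem{HZH} H.~Hosseini, J.~Zhao, and M.~Hayashi, A conditional quantum Kac--Bernstein theorem, arXiv:2611.04363 (2026).

\bibitem{FR} O.~Fawzi and R.~Renner, Quantum conditional mutual information and approximate Markov chains, \emph{Commun. Math. Phys.} 340 (2015), 575--611.

\bibitem{CSW} M.~Christandl, N.~Schuch, and A.~Winter, Entanglement of the antisymmetric state, \emph{Commun. Math. Phys.} 311 (2012), 397--422.

\bibitem{RST} F.~Rocca, M.~Sirugue, and D.~Testard, On a class of equilibrium states under the Kubo--Martin--Schwinger condition. II. Bosons, \emph{Commun. Math. Phys.} 19 (1970), 119--141.

\bibitem{HJPW} P.~Hayden, R.~Jozsa, D.~Petz, and A.~Winter, Structure of states which satisfy strong subadditivity of quantum entropy with equality, \emph{Commun. Math. Phys.} 246 (2004), 359--374.

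\bibitem{PS} R.~T. Powers and E.~St{\o}rmer, Free states of the canonical anticommutation relations, \emph{Commun. Math. Phys.} 16 (1970), 1--33.

\bibitem{Takesaki} M.~Takesaki, Conditional expectations in von Neumann algebras, \emph{J. Funct. Anal.} 9 (1972), 306--321.

\bibitem{Shirokov} M.~E. Shirokov, Measures of correlations in infinite-dimensional quantum systems, \emph{Sb. Math.} 207 (2016), 724--768. Statements are numbered as in arXiv:1506.06377.

\bibitem{DVV} B.~Demoen, P.~Vanheuverzwijn, and A.~Verbeure, Completely positive maps on the CCR-algebra, \emph{Lett. Math. Phys.} 2 (1977), 161--166.

\bibitem{AW} H.~Araki and E.~J. Woods, Representations of the canonical commutation relations describing a nonrelativistic infinite free Bose gas, \emph{J. Math. Phys.} 4 (1963), 637--662.

\bibitem{BR} O.~Bratteli and D.~W. Robinson, \emph{Operator Algebras and Quantum Statistical Mechanics}, vols.~1 and~2, 2nd ed., Springer, 1987 and 1997.

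\bibitem{Derezinski} J.~Derezi\'nski, Introduction to representations of the canonical commutation and anticommutation relations, in \emph{Large Coulomb Systems}, Lecture Notes in Physics 695, Springer, 2006, 63--143.

\bibitem{Bargmann} V.~Bargmann, On unitary ray representations of continuous groups, \emph{Ann. of Math.} 59 (1954), 1--46.

\bibitem{Raynaud} Y.~Raynaud, On ultrapowers of non commutative $L_p$ spaces, \emph{J. Operator Theory} 48 (2002), 41--68.

\bibitem{AH} H.~Ando and U.~Haagerup, Ultraproducts of von Neumann algebras, \emph{J. Funct. Anal.} 266 (2014), 6842--6913.

\end{thebibliography}
\end{document}
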